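# Calibrating AI-Generated Covariates by Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Correcting for errors in an AI-generated covariate requires human labels. Standard optimal designs draw these labels independently, favoring documents on which the model is unreliable. We study the design problem over all sequential labeling rules and all estimators. The bias correction is a known linear function of the generator's errors, which we take to be real-valued and Lipschitz in a known metric on the $N$ documents. For every dataset, the minimax error with $n$ labels is an optimal transport cost divided by $\sqrt n$. This holds up to a constant factor in the budget and a factor that is bounded in fixed dimension and is always $O(\log N)$. Up to the same factors, the bound is attained by labeling matched pairs: similar documents whose outcome residuals have opposite signs. The estimator is unbiased, and its confidence interval is valid in finite samples for all bounded errors, Lipschitz or not.

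The gain can be polynomial. Suppose that embeddings are uniform in dimension $d$, errors are $s$-Hölder with $s\le1$ and $s<d/2$, $n\to\infty$ with $n=o(N)$, and the outcome is sufficiently weakly related to the embedding. The optimal error is then of order $n^{-1/2}N^{-s/d}$. Under independent labeling, every estimator has worst-case error at least of order $\min\{N^{-s/d},\,n^{-1/2-s/d}\}$.

**Keywords:** Generated Features, Large Language Models, Calibration, Labeling Design, Optimal Transport, Matching, Minimax Risk

## 1 Introduction

Large language models (LLMs) make it cheap to turn documents into regression covariates. Their mistakes are systematic, so estimates that ignore them are biased. The accepted remedy is to have humans label a calibration set and to use these labels to correct the estimating equations. Human labels are then the scarce input. The researcher needs to know which documents to label and how much precision a given budget can buy.

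Duan and Pelger (2026) answer these questions within their AI-Powered Inference (AI-PI) framework. Documents are labeled independently, and the correction is an inverse-propensity weighted average. The best rule in this class labels a document with probability proportional to the size of its expected error in the moment condition. They leave a general efficiency bound open.

Their error model emphasizes that an LLM's bias is a function of its input, which suggests that similar documents receive similar errors. The usual way to exploit such structure is to tune the generator on the calibration labels. But $n$ labels reveal the error pattern only at the resolution of $n$ documents, while the corpus contains $N\gg n$.

We show that the labeling design can work at the resolution of the whole corpus. The bias from a generated covariate is a *signed* sum of errors, with signs given by the outcome residuals. An error shared by two documents with opposite residuals cancels, so it never has to be learned. The researcher can search all $N$ documents for close pairs of this kind and label a random sample of the pairs. Choosing the pairs is an optimal transport problem.

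The paper makes three contributions. First, we construct the transport design and establish its validity. The estimator is exactly unbiased, and its confidence interval has finite-sample coverage whenever the errors are bounded. This allows arbitrary hallucination and look-ahead bias. Similarity between documents affects only precision.

Second, and this is our main result, we prove that no other method does substantially better when the errors are real-valued and Lipschitz in a known metric. Let $K_m$ be the cost of transporting positive residuals to negative residuals when $m$ labeled documents may absorb mass. For every dataset and metric, the minimax error $R_n$ of the bias correction satisfies
$$
\frac{K_{2n}}{1400\,\kappa\sqrt n}\;\le\;R_n\;\le\;\frac{3K_{\lfloor n/4\rfloor}}{\sqrt n}.
$$
The factor $\kappa$ is bounded in fixed dimension and is $O(\log N)$ in general. The lower bound covers all sequential labeling rules and all estimators, including those that fine-tune a model on the labels. A parallel result describes the shortest valid confidence interval. The rule of Duan and Pelger is the special case in which no two documents are informative about each other.

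Third, we show that independent labeling can have the wrong rate. Consider uniformly distributed $d$-dimensional embeddings and $s$-Hölder errors, with $s\le1$ and $a=s/d<1/2$. Let $n\to\infty$ with $n=o(N)$. If the conditional mean of the residual given the embedding is at most $(n/N)^a$ in size, we obtain the following worst-case rates.

| | Independent labeling (lower bound) | Transport design (optimal) |
|---|---|---|
| Root mean squared error | $\min\{N^{-a},\,n^{-1/2-a}\}$ | $n^{-1/2}N^{-a}$ |
| Length of a valid interval | $n^{-1/2-a}$ | $n^{-1/2}N^{-a}+n^{-1}$ |

This weak-signal regime is the relevant one for testing whether text predicts an outcome at all, as in studies of news sentiment and returns. In this regime, additional *unlabeled* documents improve the bias correction itself.

Section 2 gives an example, and Section 3 defines the model and the design. Section 4 establishes validity, and Section 5 establishes optimality. Section 6 treats regression coefficients and other moment conditions. Section 7 discusses implementation, and Section 8 concludes. Proofs are in the Appendix.

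### 1.1 Related Literature

Our starting point is Duan and Pelger (2026). Their correction belongs to a family that includes Robins, Rotnitzky, and Zhao (1994), Angelopoulos et al. (2023), and Egami et al. (2023); see Dell and Rambachan (2026) for a review. Zrnic and Candès (2024) and Ma and Candès (2026) optimize unit-level labeling probabilities. Chernozhukov et al. (2026) optimize the predictor under independent sampling. These methods are optimal or efficient within classes of designs and estimators, whereas our bound is a finite-sample minimax bound over all of them. Joint validation of several units also appears in *AI-Generated Regressors in Two-Way Fixed Effects Panels* (2026), which samples rectangles of panel cells.

The ingredients of the design are classical. They include matched case–control sampling (Breslow and Day, 1980), optimal matching (Rosenbaum, 1989), and the coupling of the positive and negative parts of a signed measure in simulation (Pflug, 1996). Matching has optimality properties over Lipschitz classes in treatment assignment (Kallus, 2018) and in treatment effect estimation (Armstrong and Kolesár, 2021). In those problems, an outcome is observed for every unit. Spatially balanced sampling (Grafström, Lundström, and Schelin, 2012) avoids selecting neighbors together, while our design selects them together on purpose.

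The closest mathematical work is on randomized integration of Lipschitz functions. Bakhvalov (1959) obtained the rate $n^{-1/2-s/d}$ for Lebesgue measure. Dereich, Müller-Gronbach, and Ritter (2006) treat general probability measures. They bound the minimax error above by a quantization error and below by *increments* of quantization errors, using positivity of the measure. We allow arbitrary signed weights and bound the error on both sides by the transport cost itself. Our anchors play the role of their quantization points.

Our lower bound uses Bakhvalov's device of random signs on disjointly supported functions (see Novak, 1988). The new step, Lemma 2, extracts such functions from an arbitrary transport problem. Its proof adapts the random partitions of unity of Lee and Naor (2005). The dyadic calculation behind the rate $N^{-s/d}$ goes back to Dudley (1969).

## 2 Illustrative Example

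### 2.1 Simple Setup

Consider $N$ headlines. Half are followed by a price increase, $Y_i=1$, and half by a decrease, $Y_i=-1$. Let $T_i$ be the human sentiment score, $\tilde T_i$ the generated score, and $\Delta_i=T_i-\tilde T_i$ the error. To recover $N^{-1}\sum_iY_iT_i$ from its generated counterpart, we must estimate
$$
\psi=\frac1N\sum_{i=1}^NY_i\Delta_i .
$$

### 2.2 Independent Labeling and Its Limitations

If each headline is labeled independently with probability $n/N$, the inverse-propensity weighted estimator has variance
$$
V_{\rm ind}=\Big(\frac1n-\frac1N\Big)\frac1N\sum_{i=1}^N\Delta_i^2 .
$$
Suppose that headlines follow templates and that the LLM misreads each template in its own way. If there are many more templates than labels, most templates are never seen in the calibration set. Their errors cannot be learned and enter the variance in full.

### 2.3 Our Solution

Match each up-headline to a similar down-headline, and label each pair with probability $n/N$. The expected number of labels is still $n$, and the weighted estimator is still unbiased. Its variance is
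$$
V_{\rm pair}=\Big(\frac1n-\frac1N\Big)\frac1N\sum_{\text{pairs }(i,j)}(\Delta_i-\Delta_j)^2=(1-r)\,V_{\rm ind},
\qquad r=\frac{2\sum_{\text{pairs}}\Delta_i\Delta_j}{\sum_i\Delta_i^2}.
$$
Template errors cancel whenever both headlines share a template. An error that depends on the outcome, such as look-ahead bias, does not cancel, and the pair differences measure it.

As a benchmark, imagine correcting the generator at every headline by the true error of its partner. This would require all $N$ human labels. Independent labeling with this infeasible generator has variance exactly $2V_{\rm pair}$.

In general, residuals have unequal sizes and some documents have no good partner. The transport formulation handles both complications.

## 3 Main Model and Framework

### 3.1 Problem Setup

For each unit $i\in[N]=\{1,\dots,N\}$ we observe $Z_i=(Y_i,X_i,S_i)$, consisting of an outcome, controls, and a document. We also observe a generated feature $\tilde T_i$, which may combine several model–prompt pairs. A human label reveals $T_i$, and hence $\Delta_i=T_i-\tilde T_i$. We condition on all observed data and treat $\Delta$ as an unknown vector.

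The target is the bias correction
$$
\psi(\Delta)=w^\top\Delta,
$$
where $w\in\mathbb R^N$ is known. Two cases motivate this form.

- **Linear regression.** Let $M$ be the matrix that projects out the controls. The coefficient under full human labeling is $T^\top MY/T^\top MT$. The correction to its numerator, divided by $N$, has $w=MY/N$.
- **Binary features.** For any scalar moment $g$ and parameter value $\theta$, the correction to the sample moment has $w_i=[g(Z_i,1;\theta)-g(Z_i,0;\theta)]/N$.

We thus aim to reproduce the analysis that full human labeling would give. Its usual sampling error relative to the population is not affected by the design.

### 3.2 Generator Errors

**Assumption 1** (Bounded errors). *$|\Delta_i|\le1$ for all $i$.*

For bounded features this is a normalization. It is the only assumption needed for validity.

To describe precision, add an artificial unit $0$ with $\Delta_0=0$.

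**Assumption 2** (Systematic errors). *There is a known metric $\rho$ on $\{0,1,\dots,N\}$, with $\rho(i,0)\le1$, such that $\Delta$ belongs to*
$$
\mathcal F=\{h:\ h_0=0,\ \ |h_i-h_j|\le\rho(i,j)\ \text{ for all } 0\le i,j\le N\}.
$$

The distance $\rho(i,0)$ measures how unreliable the generator is on document $i$. The distance $\rho(i,j)$ limits how differently it can err on two documents, and may be built from text embeddings. Identical documents can be merged by adding their weights.

### 3.3 Calibration Set and Labeling Design

A *procedure with budget $n$* labels units one at a time. It may use the observed data, all earlier labels, and external randomization to choose the next unit and to decide when to stop. It then reports an estimate or an interval. Its expected number of labels must be at most $n$ for every $\Delta$.

Our design needs only one round. It starts from a set $A\subset[N]$ of *anchors*, which are labeled with certainty. A *plan* for $A$ is a collection of ordered pairs $(i,j)$ in $\{0,\dots,N\}$ with masses $\gamma_{ij}>0$ such that
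$$
\sum_j\gamma_{kj}=\max(w_k,0),\qquad \sum_i\gamma_{ik}=\max(-w_k,0)\qquad\text{for all }k\in[N]\setminus A .
$$
Each pair must have $k_{ij}\in\{1,2\}$ members outside $A\cup\{0\}$. Thus, the weight of a document is matched to a document of opposite sign, to an anchor, or to unit $0$. Every plan gives the identity
$$
\psi(\Delta)=\sum_{k\in A}\bar w_k\Delta_k+\sum_{(i,j)}\gamma_{ij}(\Delta_i-\Delta_j),
\qquad \bar w_k=w_k-\sum_j\gamma_{kj}+\sum_i\gamma_{ik}. \tag{1}
$$

Define the transport cost and the weight outside the anchors by
$$
K(A)=\min_{\text{plans}}\sum_{(i,j)}\gamma_{ij}\rho(i,j),\qquad \omega(A)=\sum_{i\notin A}|w_i| .
$$
For real $m\ge0$, let $K_m$ and $\omega_m$ be their minima over $|A|\le m$.

**Lemma 1** (Duality). *$K(A)=\max\{w^\top h:\ h\in\mathcal F,\ h=0\text{ on }A\}$.*

In words, $K(A)$ is the largest bias that is compatible with finding no errors on $A$. It decreases as $A$ grows, and it is a seminorm in $w$.

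### 3.4 Transport Estimator

**Algorithm 1** (Transport design). *Take an anchor set $A$ and budgets $n_1>0$ and $n_2\ge0$.*

1. ***Matching.*** *Compute a plan that attains $K(A)$. Let $\Gamma=\sum\sqrt{k_{ij}}\,\gamma_{ij}\rho(i,j)$.*
2. ***Labeling.*** *Label the anchors. Draw independent indicators $D_{ij}$ with probabilities*
$$
\pi_{ij}=\min\Big\{1,\ \frac{n_1\gamma_{ij}\rho(i,j)}{\sqrt{k_{ij}}\,\Gamma}+\frac{n_2\gamma_{ij}}{\omega(A)}\Big\}, \tag{2}
$$
*and label the documents in every pair with $D_{ij}=1$.*
3. ***Estimation.*** *Report*
$$
\hat\psi=\sum_{k\in A}\bar w_k\Delta_k+\sum_{(i,j)}\frac{D_{ij}}{\pi_{ij}}\,\gamma_{ij}(\Delta_i-\Delta_j). \tag{3}
$$

The first term in (2) is a Neyman allocation over pairs. The second protects against a poorly chosen metric.

**Remark 1** (Relation to AI-PI). Let $\rho(i,0)=s_i$ and $\rho(i,j)=s_i+s_j$. Assumption 2 then says only that $|\Delta_i|\le s_i$, and it is optimal to match every unit to $0$. The first term in (2) becomes proportional to $|w_i|s_i$. This is the residual-score rule in Theorem 4 of Duan and Pelger (2026).

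## 4 Inferential Theory

Define
$$
V=\sum_{(i,j)}\frac{1-\pi_{ij}}{\pi_{ij}}\gamma_{ij}^2(\Delta_i-\Delta_j)^2,\qquad
\hat V=\sum_{(i,j)}D_{ij}\frac{1-\pi_{ij}}{\pi_{ij}^2}\gamma_{ij}^2(\Delta_i-\Delta_j)^2 .
$$
Let $B=2\max\{\gamma_{ij}/\pi_{ij}:\pi_{ij}<1\}$, with $B=0$ if there is no such pair.

**Theorem 1** (Validity). *Suppose Assumption 1 holds. For any plan and any probabilities $\pi_{ij}\in(0,1]$, the estimator (3) has the following properties.*

*(a) It is unbiased with variance $V$, and $\mathbb E\hat V=V$.*

*(b) For $\alpha\in(0,1)$ and $x=\log(3/\alpha)$, the interval $\hat\psi\pm\big(\sqrt{2x\hat V}+3Bx\big)$ contains $\psi$ with probability at least $1-\alpha$.*

*(c) Along any sequence with $V>0$ and $V/B^2\to\infty$, we have $(\hat\psi-\psi)/\hat V^{1/2}\xrightarrow{d}\mathcal N(0,1)$.*

**Proposition 1** (Precision). *Algorithm 1 uses at most $|A|+n_1+n_2$ labels in expectation. If $n_2>0$, then $B\le2\omega(A)/n_2$. Under Assumption 2,*
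$$
V\le\frac{\Gamma^2}{n_1}\le\frac{2K(A)^2}{n_1}.
$$

**Remark 2** (Discrete labels). Suppose $\Delta$ is random given the observed data, and $\mathbb E(\Delta_i-\Delta_j)^2\le\rho(i,j)^2$. Then the same bound holds for $\mathbb EV$. For discrete features, this asks only that similar documents *rarely* receive different errors. Our minimax lower bounds, however, use real-valued errors.

## 5 Optimization

### 5.1 Optimality over All Designs and Estimators

For an integer $n\ge1$, define the minimax error
$$
R_n=\inf\ \sup_{\Delta\in\mathcal F}\big(\mathbb E_\Delta(\hat\psi-\psi)^2\big)^{1/2},
$$
where the infimum is over all procedures with budget $n$.

The bound involves one geometric constant. Let $\kappa\ge1$ be any number with the following property. For every $r>0$, there is a random partition of $[N]$ into cells of diameter at most $r$ such that, for each $i$,
$$
\mathbb P\big(\text{the cell of $i$ contains every $j\in[N]$ with }\rho(i,j)<r/\kappa\big)\ge\tfrac12 . \tag{4}
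$$
One can take $\kappa=1$ for an ultrametric, such as the distance in a hierarchical clustering. For a multiple of $\|u-v\|_\infty^s$ on $\mathbb R^d$, a randomly shifted grid gives $\kappa=(4d)^s$. One can take $\kappa=O(1+\log\lambda)$ if every ball is covered by $\lambda$ balls of half its radius (Gupta, Krauthgamer, and Lee, 2003). For every metric on $N\ge2$ points, one can take $\kappa=O(\log N)$ (Bartal, 1996).

**Theorem 2** (Minimax error). *For every weight vector $w$, metric $\rho$, and integer $n\ge1$, the following hold.*

*(a) The minimax error satisfies*
$$
\frac{K_{2n}}{1400\,\kappa\sqrt n}\;\le\;R_n\;\le\;\frac{3K_{n/4}}{\sqrt n}.
$$

*(b) By solving $O(N^2)$ linear programs, one can find anchors for which Algorithm 1 uses at most $4n$ labels in expectation and has root mean squared error at most $1400\,\kappa R_n$ on $\mathcal F$.*

There are no distributional conditions on the documents or the outcomes. Up to the stated factors, neither sequential labeling nor nonlinear learning improves on one round of matched pairs. We have not tried to optimize the constants.

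The lower bound rests on the next lemma. Let
$$
\zeta_m=\max\Big\{\min_{k\le m}w^\top g_k:\ g_1,\dots,g_m\in\mathcal F\text{ have pairwise disjoint supports}\Big\}.
$$

**Lemma 2** (Splitting the transport cost). *For every integer $m\ge1$, there is a set $A$ with $|A|<m$ and*
$$
K(A)\le348\,\kappa\,m\,\zeta_m .
$$

Thus, if no $m$ anchors make the transport cost small, there are $m$ separate groups of documents that can each hide a share of the bias. A procedure with $m/2$ labels must leave many of these groups unexamined.

**Remark 3** (The factor $\kappa$). The logarithm cannot be removed from part (a) in general. Let the units be the vertices of a 3-regular expander, and let $\rho$ be graph distance divided by the diameter, which has order $\log N$. Take $\rho(i,0)=1$, $w_i=1/N$, and $n\le\sqrt N$. Most vertices are at graph distance of order $\log N$ from any $2n$ anchors, so $K_{2n}$ is bounded away from zero. The spectral gap implies that each $\Delta\in\mathcal F$ has variance $O(\log^{-2}N)$ across units. A sample mean therefore gives $R_n=O(1/(\sqrt n\log N))$.

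### 5.2 Shortest Valid Confidence Intervals

A researcher may hope that Assumption 2 holds without wanting coverage to depend on it. Call an interval *valid* if it has coverage at least $1-\alpha$ for every $\Delta\in[-1,1]^N$. Let $L_n$ be the infimum, over valid procedures with budget $n$, of the largest expected length on $\mathcal F$.

**Theorem 3** (Minimax length). *There are universal constants $c,C>0$ such that, for $\alpha\le1/10$,*
$$
c\Big(\frac{K_{4n}}{\kappa\sqrt n}+\frac{\omega_{4n}}{n}\Big)\;\le\;L_n\;\le\;C\log(3/\alpha)\Big(\frac{K_{n/4}}{\sqrt n}+\frac{\omega_{n/4}}{n}\Big).
$$
*The upper bound is attained by Algorithm 1 with the interval of Theorem 1(b).*

The second term is the price of not trusting the metric. When $\|w\|_1$ is bounded, this price is only $O(1/n)$.

### 5.3 Exact Efficiency with Idiosyncratic Errors

When errors also have an idiosyncratic part, the design can attain the best possible constant.

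**Proposition 2** (Oracle property). *Suppose Assumption 1 holds and $\Delta_i=b_i+\epsilon_i$ with $b\in\mathcal F$. Given the observed data, let the $\epsilon_i$ be independent with mean zero and known standard deviations $\sigma_i>0$, where $|\sigma_i-\sigma_j|\le\rho(i,j)$ for $i,j\in[N]$. Set $\sigma_0=0$ and $\Sigma=\sum_i|w_i|\sigma_i$.*

*(a) Run Algorithm 1 with $A=\emptyset$, $n_1=n$, and $n_2=0$. In $\Gamma$ and in (2), replace $\rho(i,j)$ by $(\rho(i,j)^2+\sigma_i^2+\sigma_j^2)^{1/2}$. The mean squared error is at most $(\Sigma+\sqrt3K_0)^2/n$.*

*(b) Every procedure with budget $n$ that is unbiased for all $\Delta$ has mean squared error at least $\Sigma^2/n-\sum_iw_i^2\sigma_i^2$, even if it is given $b$.*

Part (b) is the bound of Godambe and Joshi (1965), stated for sequential designs. If $K_0=o(\Sigma)$ and $n\sum_iw_i^2\sigma_i^2=o(\Sigma^2)$, the two bounds have ratio tending to one. The design is then as efficient as an unbiased oracle that knows the generator's entire systematic error.

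### 5.4 Rates and Comparison with Independent Labeling

We now evaluate the bounds in a model for the observed data.

**Assumption 3** (Embedding model).

1. *The pairs $(U_i,e_i)$ are i.i.d., $U_i$ is uniform on $[0,1]^d$, and $w_i=e_i/N$.*
2. *The residuals satisfy $|e_i|\le1$, $\mathbb E[\,|e_i|\mid U_i]\ge c_0>0$, and $\mathbb E[e_i\mid U_i]=\nu\mu(U_i)$. The function $\mu$ is fixed, continuous, not identically zero, and bounded by one. The signal strength $\nu\in[0,1]$ may vary with $N$.*
3. *The metric is $\rho(i,j)=\eta\|U_i-U_j\|_\infty^s$ and $\rho(i,0)=\eta$. Here $\eta,s\in(0,1]$, $d$, and $c_0$ are fixed, and $a=s/d<1/2$.*
4. *The budget satisfies $n\to\infty$ and $n=o(N)$. The level $\alpha\le1/10$ is fixed.*

We write $X\asymp_p x$ if both $X/x$ and $x/X$ are $O_p(1)$ under the distribution of the observed data.

**Theorem 4** (Optimal rates). *Under Assumption 3,*
$$
R_n\asymp_p\frac{N^{-a}+\nu n^{-a}}{\sqrt n},\qquad
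L_n\asymp_p\frac{N^{-a}+\nu n^{-a}}{\sqrt n}+\frac1n .
$$
*Both rates are attained by a matched-pair design that does not use $s$, $\eta$, or $\nu$.*

The predictable part of the residual has locally constant sign. It must be matched to anchors, at distance $n^{-a}$. The unpredictable part finds partners of opposite sign at distance $N^{-a}$.

*Independent labeling* means that unit $i$ is labeled with probability $\pi_i$, independently across units, with $\sum_i\pi_i\le n$. The probabilities may depend arbitrarily on the observed data. The estimator is unrestricted and may be randomized.

**Theorem 5** (Limits of independent labeling). *Suppose Assumption 3 holds and $\nu\le(n/N)^a$. There is $c>0$ such that, with probability tending to one, the following hold for every independent labeling rule.*

*(a) Every estimator has root mean squared error at least $c\min\{N^{-a},n^{-1/2-a}\}$ at some $\Delta\in\mathcal F$.*

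*(b) Every valid interval has expected length at least $c\,n^{-1/2-a}$ at some $\Delta\in\mathcal F$.*

Independent labeling therefore loses a factor of order at least $\min\{\sqrt n,(N/n)^a\}$ in estimation error. Ensemble weights, prompt tuning, and cross-fitting cannot repair this, since they are all choices of estimator.

**Remark 4** (Pilot stages). Theorem 5 extends to a fixed number of stages whose probabilities depend on earlier labels, provided that each stage labels independently with probabilities at most $Cn/N$. Such a procedure can be simulated by thinning one uniform independent sample of expected size $O(n)$. This covers the two-stage algorithm of Duan and Pelger (2026) when its scaled propensities are bounded.

## 6 Extensions

### 6.1 Regression Coefficients

Let $Y_i=X_i^\top\gamma_0+e_i$ with a fixed number of controls, and let $P=I-M$. Write $\beta=T^\top MY/T^\top MT$ for the coefficient under full human labeling, and $\tilde\beta$ for the naive coefficient computed from $\tilde T$.

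**Corollary 1** (Rates for the coefficient). *Suppose Assumption 3 holds, $\|Pe\|=O_p(1)$, and $|\tilde T_i|\le1$. Suppose also that $\tilde T^\top M\tilde T/N\ge4\eta^2$ with probability tending to one.*

*(a) There is a one-round procedure with budget $n$ whose root mean squared error for $\beta$, uniformly on $\mathcal F$, is*
$$
O_p\Big(\frac{N^{-a}+(\nu+|\tilde\beta|)\,n^{-a}}{\sqrt n}\Big).
$$

*(b) If $\nu+|\tilde\beta|=O_p(N^{-a})$, the minimax error for $\beta$ is $\asymp_p n^{-1/2}N^{-a}$. Under independent labeling, it is at least $c\min\{N^{-a},n^{-1/2-a}\}$ with probability tending to one.*

The condition on $Pe$ holds for i.i.d. controls that are uncorrelated with $e_i$ and have a fixed, finite, nonsingular second-moment matrix.

In the setting of part (b), the labeling error is negligible relative to $N^{-1/2}$ once $n\gg N^{1-2a}$. Independent labeling requires $n\gg N^{1/(1+2a)}$. For $a=1/4$, these thresholds are $N^{1/2}$ and $N^{2/3}$.

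### 6.2 Other Moment Conditions

Consider a just-identified moment of the form
$$
g(Z,T;\theta)=\sum_{k=1}^{k_0}g_k(Z;\theta)\phi_k(T),\qquad \theta\in\mathbb R^q,
$$
with $k_0$ and $q$ fixed. This includes least squares, linear instrumental variables, and every moment function of a feature with finitely many values. Let $G(\theta)=N^{-1}\sum_ig(Z_i,T_i;\theta)$, let $G(\theta_N)=0$, and let $J=\nabla G(\theta_N)$.

Let $\Delta_i^k$ be the difference between $\phi_k(T_i)$ and a generated proxy for it. Coordinate $j$ of $G(\theta)$ is a known quantity plus $\sum_kw^{jk}(\theta)^\top\Delta^k$, where $w_i^{jk}(\theta)=g_{kj}(Z_i;\theta)/N$.

Take pilot estimates $\tilde\theta$ and $\hat J$, for example from AI-PI. Estimate each linear term at $\tilde\theta$ with the budget-$n$ design of Theorem 2(a), and call the resulting moment $\hat G$. Set $\hat\theta=\tilde\theta-\hat J^{-1}\hat G$.

**Proposition 3** (One-step estimator). *Suppose that the $\phi_k(T_i)$ and $J^{-1}$ are bounded. Suppose that the first two derivatives of $g_k(Z_i;\cdot)$ are uniformly bounded on a ball of fixed radius around $\theta_N$. If $\tilde\theta-\theta_N$ and $\hat J-J$ are $O_p(n^{-1/2})$ as $n\to\infty$, then*
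$$
\hat\theta-\theta_N=-\hat J^{-1}\big(\hat G-G(\tilde\theta)\big)+O_p(1/n).
$$
*If every $\Delta^k$ also lies in $\mathcal F$, then*
$$
\hat\theta-\theta_N=O_p\Big(n^{-1/2}\max_{j,k}K_{n/4}\big(w^{jk}(\theta_N)\big)+n^{-1}\Big),
$$
*where $K_m(w)$ denotes the transport cost for the weights $w$.*

We do not claim a matching lower bound for general moments.

## 7 Practical Guidance

**Choosing the metric.** The metric should reflect how the generator errs. Embeddings, templates, and the vector of outputs across prompts are natural inputs. Its overall scale does not affect Algorithm 1. A pilot sample of close pairs can estimate the correlation $r$ of Section 2, which measures the saving from matching.

**When to expect gains.** Matching helps most when documents have close neighbors in the corpus but not in a calibration set, and when those neighbors often have residuals of opposite sign. It helps little when errors are idiosyncratic, when the effective dimension is large, or when the text nearly determines the outcome.

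**Annotation.** The design uses outcomes, but annotators should see neither the outcomes nor the pairing. Presenting the selected documents in random order keeps the reference label independent of how a document was chosen.

## 8 Conclusion

When generator errors vary smoothly across documents, the precision of a linear bias correction is governed by the cost of transporting positive residuals to negative residuals. Labeling a random sample of the resulting pairs is minimax optimal among all sequential procedures, up to constant factors in the budget and a factor that is at most logarithmic. It remains valid when smoothness fails, and it improves polynomially on independent labeling in the weak-signal embedding model. Our results are theoretical. The size of the gain in a given corpus depends on how strongly LLM errors are correlated between neighboring documents, which we have not measured.

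## References

*AI-Generated Regressors in Two-Way Fixed Effects Panels: Validation-Based Estimation and Inference* (2026): arXiv:2612.33933.

Angelopoulos, A. N., S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic (2023): "Prediction-powered inference," *Science*, 382, 669–674.

Armstrong, T. B., and M. Kolesár (2021): "Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness," *Econometrica*, 89, 1141–1177.

Bakhvalov, N. S. (1959): "On the approximate calculation of multiple integrals," English translation in *Journal of Complexity*, 31 (2015), 502–516.

Bartal, Y. (1996): "Probabilistic approximation of metric spaces and its algorithmic applications," *Proceedings of FOCS*.

Breslow, N. E., and N. E. Day (1980): *Statistical Methods in Cancer Research, Volume I*. IARC.

Chernozhukov, V., J. Li, A. Ni, A. Hortaçsu, and B. Zhang (2026): "Design-based inference with AI predictions," arXiv:2611.39336.

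Dell, M., and A. Rambachan (2026): "The measurement revolution? Credible measurement and inference in the age of AI," arXiv:2608.23524.

Dereich, S., T. Müller-Gronbach, and K. Ritter (2006): "Infinite-dimensional quadrature and quantization," arXiv:math/0601240.

Duan, J., and M. Pelger (2026): "Inference with AI-generated covariates," Working paper, Stanford University.

Dudley, R. M. (1969): "The speed of mean Glivenko–Cantelli convergence," *Annals of Mathematical Statistics*, 40, 40–50.

Egami, N., M. Hinck, B. Stewart, and H. Wei (2023): "Using imperfect surrogates for downstream inference," *Advances in Neural Information Processing Systems*, 36.

Godambe, V. P., and V. M. Joshi (1965): "Admissibility and Bayes estimation in sampling finite populations. I," *Annals of Mathematical Statistics*, 36, 1707–1722.

Grafström, A., N. L. P. Lundström, and L. Schelin (2012): "Spatially balanced sampling through the pivotal method," *Biometrics*, 68, 514–520.

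Gupta, A., R. Krauthgamer, and J. R. Lee (2003): "Bounded geometries, fractals, and low-distortion embeddings," *Proceedings of FOCS*.

Kallus, N. (2018): "Optimal a priori balance in the design of controlled experiments," *Journal of the Royal Statistical Society, Series B*, 80, 85–112.

Lee, J. R., and A. Naor (2005): "Extending Lipschitz functions via random metric partitions," *Inventiones Mathematicae*, 160, 59–95.

Ma, V. L., and E. J. Candès (2026): "Optimized labeling resource allocation for prediction-assisted inference via OPAL," arXiv:2606.03211.

Maurer, A., and M. Pontil (2009): "Empirical Bernstein bounds and sample variance penalization," *Proceedings of COLT*.

Novak, E. (1988): *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer.

Pflug, G. Ch. (1996): *Optimization of Stochastic Models*. Kluwer.

Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994): "Estimation of regression coefficients when some regressors are not always observed," *Journal of the American Statistical Association*, 89, 846–866.

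Rosenbaum, P. R. (1989): "Optimal matching for observational studies," *Journal of the American Statistical Association*, 84, 1024–1032.

Villani, C. (2003): *Topics in Optimal Transportation*. American Mathematical Society.

Zrnic, T., and E. J. Candès (2024): "Active statistical inference," arXiv:2403.03208.

## A Proofs

For an anchor set $A$, write $\delta(i)=\rho(i,A\cup\{0\})$. We repeatedly use the following fact:
$$
g_1,\dots,g_m\in\mathcal F\text{ with disjoint supports},\ \ |\xi_k|\le1
\quad\Longrightarrow\quad \tfrac12\sum_k\xi_kg_k\in\mathcal F. \tag{5}
$$
It holds because at most two of the functions contribute to the difference between any two points.

### A.1 Proof of Lemma 1

If $h\in\mathcal F$ vanishes on $A$, identity (1) shows that $w^\top h$ is at most the cost of any plan.

For the converse, collapse $A\cup\{0\}$ to a point $*$, and define
$$
\rho_A(i,*)=\delta(i),\qquad \rho_A(i,j)=\min\{\rho(i,j),\delta(i)+\delta(j)\}.
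$$
This is a metric. Its 1-Lipschitz functions that vanish at $*$ correspond exactly to the $h\in\mathcal F$ that vanish on $A$. Give $*$ the weight $-\sum_{i\notin A}w_i$, so that the total weight is zero.

By the Kantorovich–Rubinstein theorem (Villani, 2003, Theorem 1.14), the maximum of $w^\top h$ equals the least $\rho_A$-cost of a coupling between the positive and negative weights. In an optimal coupling, split each pair with $\rho_A(i,j)<\rho(i,j)$ into $(i,*)$ and $(*,j)$. Then replace $*$ in each pair by a nearest point of $A\cup\{0\}$. The result is a plan with the same cost. □

### A.2 Proof of Theorem 1

By (1), $\hat\psi-\psi$ is the sum of the independent, centered variables $(D_{ij}/\pi_{ij}-1)\gamma_{ij}(\Delta_i-\Delta_j)$. This gives (a). Each variable is bounded in absolute value by $B$.

Part (b) is an empirical Bernstein argument in the style of Maurer and Pontil (2009). It is trivial if $V=0$. Otherwise, Bernstein's inequality gives
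$$
|\hat\psi-\psi|\le\sqrt{2xV}+Bx
$$
with probability at least $1-2e^{-x}$.

The summands of $\hat V$ are independent and lie in $[0,B^2]$, so their second moments sum to at most $B^2V$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and Chernoff's bound give
$$
\mathbb P(\hat V\le V-t)\le\exp\big(-t^2/(2B^2V)\big).
$$
With probability at least $1-e^{-x}$, therefore, $V-B\sqrt{2xV}\le\hat V$. This implies $\sqrt V\le\hat V^{1/2}+B\sqrt{2x}$. Combining the two events proves (b).

For (c), the Lyapunov ratio is at most $B/\sqrt V\to0$, and $\mathrm{Var}(\hat V/V)\le B^2/V\to0$. □

### A.3 Proof of Proposition 1

The constraints on a plan give $\sum k_{ij}\gamma_{ij}=\omega(A)$. Hence $\sum k_{ij}\pi_{ij}\le n_1+n_2$, which bounds the expected number of labels outside $A$.

If $\pi_{ij}<1$, it is at least as large as each of the two terms in (2). The second term gives the bound on $B$. The first gives
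$$
V\le\sum_{\pi_{ij}<1}\frac{\gamma_{ij}^2\rho(i,j)^2}{\pi_{ij}}\le\frac{\Gamma}{n_1}\sum\sqrt{k_{ij}}\,\gamma_{ij}\rho(i,j)=\frac{\Gamma^2}{n_1}.
$$
Finally, $\Gamma\le\sqrt2K(A)$. □

### A.4 Proof of Lemma 2

Write $\zeta=\zeta_m$. For $E\subset[N]$, let
$$
v(E)=\max\{w^\top h:\ h\in\mathcal F,\ h=0\text{ outside }E\}.
$$
Call $E$ *heavy* if $v(E)>\zeta$. Supersets of heavy sets are heavy. By the definition of $\zeta$, there are no $m$ disjoint heavy sets. If $[N]$ is not heavy, then $K(\emptyset)\le\zeta$ and we are done. Assume that it is heavy.

**Step 1 (anchors).** Let $\mathcal B(i,r)=\{j\in[N]:\rho(i,j)\le r\}$, and let $r_i$ be the least $r\ge0$ for which $\mathcal B(i,r)$ is heavy. Visit the units in increasing order of $r_i$. Add $i$ to $A$ if $\mathcal B(i,r_i)$ is disjoint from the balls of the units already added. Then $|A|<m$.

For every $i$, the ball $\mathcal B(i,r_i)$ meets $\mathcal B(k,r_k)$ for some $k\in A$ with $r_k\le r_i$. Hence $\delta(i)\le2r_i$, and
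$$
\mathcal B(i,r)\text{ is not heavy whenever }r<\delta(i)/2. \tag{6}
$$

**Step 2 (separating scales).** By Lemma 1, choose $h\in\mathcal F$ that vanishes on $A$ and has $w^\top h=K(A)$. Then $|h_i|\le\delta(i)$.

For $l\in\mathbb Z$, let $\varphi_l$ equal one at $2^l$, vanish outside $(2^{l-1},2^{l+1})$, and be linear on the two intervals in between. These functions sum to one on $(0,\infty)$, and $\varphi_l$ is $2^{1-l}$-Lipschitz. Put $h^l_i=h_i\varphi_l(\delta(i))$, so that $h=\sum_lh^l$.

Either the even or the odd indices contribute at least $K(A)/2$ to $w^\top h$. Keep only those indices. The retained functions $h^l$ have disjoint supports.

**Step 3 (localizing each scale).** Fix a retained $l$ and set $r=2^{l-2}$. Draw a random partition satisfying (4) at scale $r$. For each cell $E$, define
$$
\chi_E(i)=\min\{1,\ \kappa\,\rho(i,[N]\setminus E)/r\},
$$
with $\chi_E=1$ if $E=[N]$. This function vanishes outside $E$ and is $\kappa/r$-Lipschitz.

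The sum $\chi=\sum_E\chi_E$ is also $\kappa/r$-Lipschitz. Indeed, if $i$ and $j$ lie in different cells, both $\chi(i)$ and $\chi(j)$ lie in $[0,\kappa\rho(i,j)/r]$. Hence $\Phi=\mathbb E\chi$ is $\kappa/r$-Lipschitz, and $1/2\le\Phi\le1$ by (4).

For each cell, define
$$
u_i=\frac{\varphi_l(\delta(i))\,\chi_E(i)}{\Phi(i)},\qquad f^{l,E}_i=h_iu_i .
$$
Then $\mathbb E\sum_Ef^{l,E}=h^l$. The function $u$ takes values in $[0,2]$, and its Lipschitz constant is at most
$$
2\cdot2^{1-l}+2\kappa/r+4\kappa/r\le28\,\kappa\,2^{-l}.
$$
If $u_i\ne0$, then $|h_i|\le2^{l+1}$. For such $i$ and any $j\in[N]$,
$$
|h_iu_i-h_ju_j|\le|h_i|\,|u_i-u_j|+u_j\,|h_i-h_j|\le58\,\kappa\,\rho(i,j).
$$
Also $|h_iu_i|\le2\rho(i,0)$. Therefore $g^{l,E}=f^{l,E}/(58\kappa)$ belongs to $\mathcal F$.

If $g^{l,E}\neq0$, the cell $E$ contains a unit $i$ with $\delta(i)>2^{l-1}=2r$. Since $E\subset\mathcal B(i,r)$, property (6) gives $w^\top g^{l,E}\le\zeta$.

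Choose the partitions so that the total value of the pieces is at least its expectation, and discard pieces with nonpositive value. We obtain disjointly supported $g_1,g_2,\ldots\in\mathcal F$ with
$$
0<w^\top g_k\le\zeta,\qquad \sum_kw^\top g_k\ge\frac{K(A)}{116\,\kappa}.
$$

**Step 4 (grouping).** Collect consecutive pieces until their total value exceeds $2\zeta$, and then begin a new group. Each completed group has value at most $3\zeta$. By (5), half the sum of its pieces lies in $\mathcal F$, so the union of their supports is heavy. There are thus at most $m-1$ completed groups. The remaining pieces have total value at most $2\zeta$. It follows that $K(A)/(116\kappa)\le3m\zeta$. □

### A.5 Proof of Theorem 2

**Upper bound.** Let $A$ be the union of a set attaining $K_{n/4}$ and a set attaining $\omega_{n/4}$. Take $n_1=n_2=n/4$. By Proposition 1, the budget is at most $n$ and $V\le8K_{n/4}^2/n$.

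**Lower bound.** Take disjointly supported $g_1,\dots,g_m\in\mathcal F$ with $w^\top g_k=\zeta_m$, scaling them down if necessary. Draw independent uniform signs $\xi_k$, and set
$$
\Delta=\tfrac12\sum_{k=1}^m\xi_kg_k,\qquad\text{so that}\qquad\psi=\frac{\zeta_m}2\sum_{k=1}^m\xi_k. \tag{7}
$$
By (5), $\Delta\in\mathcal F$.

Each label reveals at most one sign. Given the procedure's randomization and all labels that it has seen, the unrevealed signs remain independent and uniform, because its choices depend only on revealed signs. If $Q$ signs are revealed, the posterior variance of $\psi$ is $\zeta_m^2(m-Q)/4$.

Take $m=2n$. Since $\mathbb EQ\le n$, Lemma 2 gives
$$
R_n\ge\frac{\zeta_{2n}\sqrt n}{2}\ge\frac{K(A)}{1392\,\kappa\sqrt n}, \tag{8}
$$
where $A$ is the set constructed in its proof. As $K(A)\ge K_{2n}$, this proves (a).

**Computation.** There are at most $N^2$ distinct balls, and the value $v$ of each is a linear program. The set $A$ in (8) depends on $\zeta_{2n}$ only through the list of heavy balls. Run Step 1 of Section A.4 with each ball value, and with zero, in place of $\zeta$; take $A=\emptyset$ if no ball is heavy. One of these runs produces the set in (8).

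Among the resulting sets with fewer than $2n$ elements, keep the one with the smallest $K(A)$. With $n_1=2n$ and $n_2=0$, Proposition 1 gives a budget of at most $4n$ and an error of at most $K(A)/\sqrt n\le1400\,\kappa R_n$. □

### A.6 Proof of Theorem 3

**Upper bound.** Use the first design in Section A.5. Then $\mathbb E\hat V^{1/2}\le3K_{n/4}/\sqrt n$ on $\mathcal F$, and $B\le8\omega_{n/4}/n$. Apply Theorem 1(b).

**First lower bound.** Let $I$ be a valid interval, and use the prior (7) with $m=4n$. We may assume that $\zeta_m>0$. By Markov's inequality, $\mathbb P(Q>2n)\le1/2$.

On the event $Q\le2n$, the posterior of $\psi$ lies on a lattice with spacing $\zeta_m$. Each of its atoms has probability at most $\min\{1/2,(2n)^{-1/2}\}$. The interval contains at most $1+|I|/\zeta_m$ lattice points, so
$$
1-\alpha\le\frac34+\frac{\mathbb E|I|}{\zeta_m\sqrt{2n}}.
$$
Lemma 2 now gives $L_n\ge cK_{4n}/(\kappa\sqrt n)$.

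**Second lower bound.** Sort the units by decreasing $|w_i|$ and assign them cyclically to $4n$ groups. Every group has total absolute weight at least $\omega_{4n}/(4n)$. At $\Delta=0$, some group $E$ receives a label with probability at most $1/4$.

Let $\Delta'_i=\mathrm{sign}(w_i)\mathbf 1\{i\in E\}$. The procedure behaves identically at $0$ and at $\Delta'$ until it labels a unit in $E$. At $\Delta=0$, its interval therefore contains both $0$ and $\psi(\Delta')$ with probability at least $3/4-2\alpha$. Since $0\in\mathcal F$, we obtain $L_n\ge c\,\omega_{4n}/n$. Averaging the two lower bounds completes the proof. □

### A.7 Proof of Proposition 2

(a) Let $c_{ij}^2=\rho(i,j)^2+\sigma_i^2+\sigma_j^2$, which bounds $\mathbb E(\Delta_i-\Delta_j)^2$. As in Section A.3, the mean squared error is at most $\Gamma^2/n$, where $\Gamma=\sum\sqrt{k_{ij}}\,\gamma_{ij}c_{ij}$. For a pair of documents,
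$$
\sqrt2\,c_{ij}=\big((\sigma_i+\sigma_j)^2+(\sigma_i-\sigma_j)^2+2\rho(i,j)^2\big)^{1/2}\le\sigma_i+\sigma_j+\sqrt3\,\rho(i,j).
$$
For a pair that includes unit $0$, we have $c_{i0}\le\sigma_i+\rho(i,0)$. Summing against $\gamma$ gives $\Gamma\le\Sigma+\sqrt3K_0$.

(b) Assume that the mean squared error is finite, and let $\pi_i$ be the overall probability that unit $i$ is labeled. For constants $t_i$, put $H=\sum_it_i\epsilon_i$. Unbiasedness for every $\Delta$ gives $\mathbb E[(\hat\psi-\psi)H]=0$.

The unlabeled $\epsilon_i$ keep their independent distributions given what the procedure has seen. Bounding the error in predicting $\psi+H$ by its conditional variance yields
$$
\mathbb E(\hat\psi-\psi)^2=\mathbb E(\hat\psi-\psi-H)^2-\mathbb EH^2\ge\sum_i\sigma_i^2\big[(1-\pi_i)(w_i+t_i)^2-t_i^2\big].
$$
The right side would be unbounded in $t_i$ if $\pi_i=0$ and $w_i\ne0$, so this case cannot occur. Take $t_i=w_i(1/\pi_i-1)$, with $t_i=0$ when $w_i=0$. The bound becomes $\sum_{w_i\neq0}w_i^2\sigma_i^2(1/\pi_i-1)$. The Cauchy–Schwarz inequality and $\sum_i\pi_i\le n$ finish the proof. □

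### A.8 Proof of Theorem 4

In Sections A.8–A.10, constants may depend on the fixed quantities in Assumption 3, and distances between embeddings use the sup norm. We show that $K_m\asymp_pN^{-a}+\nu m^{-a}$ whenever $m\to\infty$ and $m=o(N)$.

**Step 1 (a dyadic plan).** A level-$l$ cube is a dyadic cube of side $2^{-l}$. Let $l_0=\lfloor d^{-1}\log_2m\rfloor$ and $l_1=\lfloor d^{-1}\log_2N\rfloor$. Choose one anchor in each nonempty cube of level $l_0$.

For $l=l_1,l_1-1,\dots,l_0$, match as much of the remaining positive and negative weight as possible within each level-$l$ cube. Match what is left to the anchor of its cube, and count these pairs at level $l_0$. Pairs at level $l$ have length at most $\eta2^{-ls}$. Let $M_l$ be their total mass.

We have $M_{l_1}\le1$. For $l<l_1$, the mass $M_l$ is at most $\sum_E|\sum_{i\notin A,\,U_i\in E}w_i|$, where $E$ ranges over the cubes of level $l+1$. Separate $e_i$ into its conditional mean and a centered part. The Cauchy–Schwarz inequality gives
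$$
\mathbb EM_l\le\nu+\sqrt{2^{(l+1)d}/N}+2^{l_0d}/N .
$$
Thus, at every level,
$$
\mathbb EM_l\le C\big(\nu+2^{-(l_1-l)d/2}\big). \tag{9}
$$
Since $s<d/2$, summing geometric series gives
$$
K_m\le\sum_lM_l2^{-ls}=O_p(N^{-a}+\nu m^{-a}).
$$
Use the same construction with $l_0=0$, no anchors, and the remainder matched to unit $0$. It gives
$$
K_0=O_p(N^{-a}+\nu). \tag{10}
$$

**Step 2 (isolated documents).** Let $r_N=N^{-1/d}/2$. Let $\mathcal I$ be the set of units with $|e_i|\ge c_0/2$ and no other embedding within distance $r_N$. Each unit belongs to $\mathcal I$ with probability at least $(1-1/N)^{N-1}c_0/2$.

Changing one observation changes $|\mathcal I|$ by at most a constant depending on $d$, because only boundedly many $r_N$-separated points fit within distance $r_N$ of a location. McDiarmid's inequality gives $|\mathcal I|\ge cN$ with probability tending to one.

For any $A$ with $|A|\le m$, the vector $h_i=\frac12\eta r_N^s\,\mathrm{sign}(w_i)\mathbf 1\{i\in\mathcal I\setminus A\}$ lies in $\mathcal F$. Since $m=o(N)$, Lemma 1 gives $K_m\ge cN^{-a}$. On the same event, $c\le\omega_m\le1$.

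**Step 3 (the predictable part).** Changing signs if necessary, assume that $\mu\ge c$ on a fixed cube $E_0$. Let $E_1$ be the concentric cube of half its side. With probability tending to one, $E_1$ contains at least $c'N$ units.

Consider a grid of side $\ell=1/\lceil(\Lambda m)^{1/d}\rceil$, where $\Lambda$ is a large constant, and let $N_E$ be its cell counts. For every $A$ with $|A|\le m$, the units within distance $\ell$ of $A$ occupy at most $3^dm$ cells. Their number is therefore at most $(3^dm\sum_EN_E^2)^{1/2}$. Moreover,
$$
\mathbb E\sum_EN_E^2\le N+N^2/(\Lambda m).
$$
For large $\Lambda$ and $N$, this number is below $c'N/2$ for all $A$ simultaneously, with probability as close to one as desired.

The vector $h_i=\min\{\delta(i),\eta\,\mathrm{dist}(U_i,E_0^c)^s\}$ lies in $\mathcal F$ and vanishes on $A$ and outside $E_0$. It is at least $cm^{-a}$ on at least $c'N/2$ units. Hence the weights $\nu\mu(U_i)/N$ have transport cost at least $c\nu m^{-a}$ for every such $A$.

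The argument for (10), applied to the centered residuals, shows that they have transport cost $O_p(N^{-a})$. Since $K(A)$ is a seminorm in the weights,
$$
K_m\ge c\nu m^{-a}-O_p(N^{-a}).
$$
Together with Steps 1 and 2, this proves the claim about $K_m$. Theorems 2 and 3, with $\kappa=(4d)^s$, give both rates.

**Step 4 (no tuning parameters).** Use the plan of Step 1 with $m=n/4$. Set
$$
n^{(l)}=\frac n{16}\Big[\frac1{(l-l_0+1)^2}+\frac1{(l_1-l+1)^2}\Big].
$$
Select each level-$l$ pair with probability $\min\{1,\ n^{(l)}\gamma_{ij}/M_l+n\gamma_{ij}/(4\omega(A))\}$. The expected number of labels is at most $n$, and $B\le8/n$.

On $\mathcal F$, we have $\sqrt V\le\sum_lM_l2^{-ls}/\sqrt{n^{(l)}}$. By (9), this is $O_p((N^{-a}+\nu n^{-a})/\sqrt n)$, since the geometric decay from each end dominates the polynomial factors in $n^{(l)}$. Theorem 1 gives the claims about error and length. □

### A.9 Proof of Theorem 5

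We construct a random background error that hides a small outcome-dependent error. Only labels on nearby documents can separate the two, and independent labeling produces few of these.

Work on the event $|\mathcal I|\ge cN$ from Section A.8. Fix $q\in(2s,d)$, and let $r_l=2^{-l}n^{-1/d}$ for $l\ge0$.

**Step 1 (background error).** For $z\in(r_l/4)\mathbb Z^d$, let $\phi_{l,z}$ equal one within distance $r_l/4$ of $z$, vanish beyond distance $r_l/2$, and be linear in the distance in between. Define
$$
\Delta^0_i=c_1r_0^s\sum_{l\ge0}2^{-lq/2}\sum_z\xi_{l,z}\,\phi_{l,z}(U_i),
$$
where the $\xi_{l,z}$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$.

At each level, at most $5^d$ bumps overlap. Level $l$ therefore has $s$-Hölder constant at most $Cc_12^{-l(q/2-s)}$. These constants are summable, so $\Delta^0\in\frac12\mathcal F$ always, provided that $c_1$ is small.

Over the distribution of the observed data,
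$$
\mathbb E\sum_z\Big(\sum_iw_i\phi_{l,z}(U_i)\Big)^2\le C\big(N^{-1}+\nu^2r_l^d\big).
$$
Thus $\psi(\Delta^0)$ has prior mean zero and prior standard deviation
$$
O_p\big(n^{-a}(N^{-1/2}+\nu n^{-1/2})\big)=o_p\big(\min\{N^{-a},n^{-1/2-a}\}\big). \tag{11}
$$
The last step uses $a<1/2$, $n\to\infty$, $n=o(N)$, and $\nu\le(n/N)^a$. This bound does not involve the labeling rule.

**Step 2 (labeled neighbors are rare).** Fix probabilities $\pi_i$, and let $\mathcal J=\{i\in\mathcal I:\pi_i\le2n/|\mathcal I|\}$. Then $|\mathcal J|\ge|\mathcal I|/2$. Let $D_i$ be the labeling indicators. Let $t_i$ be the distance from $U_i$ to the nearest other labeled embedding, capped at $r_0$.

For any $j$ and $r$, at most $CNr^d$ units of $\mathcal I\setminus\{j\}$ lie within distance $r$ of $U_j$. Indeed, there are none if $r\le r_N$, and otherwise a packing bound applies. Since $q<d$, summing over dyadic shells gives
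$$
\sum_{i\in\mathcal I\setminus\{j\}}\|U_i-U_j\|^{-q}\,\mathbf 1\{\|U_i-U_j\|\le r_0\}\le CNr_0^{d-q}.
$$
Now $t_i^{-q}\le r_0^{-q}+\sum_{j\ne i}D_j\|U_i-U_j\|^{-q}\mathbf 1\{\|U_i-U_j\|\le r_0\}$. Independence of the indicators gives
$$
\mathbb E\sum_{i\in\mathcal J}D_i\,t_i^{-q}\le nr_0^{-q}+\frac{2n}{|\mathcal I|}\cdot n\cdot CNr_0^{d-q}\le Cn\,r_0^{-q}. \tag{12}
$$

**Step 3 (two close distributions).** Let
$$
\Delta^1_i=\Delta^0_i+\tau\,\mathrm{sign}(w_i)\mathbf 1\{i\in\mathcal J\}.
$$
Condition on the labeled set. For each labeled $i\in\mathcal J$, choose the level $l$ with $t_i/2<r_l\le t_i$, and the grid point $z$ nearest to $U_i$. The bump $\phi_{l,z}$ equals one at $U_i$ and zero at every other labeled embedding. In particular, distinct units receive distinct bumps.

On the labeled set, we can therefore turn $\Delta^0$ into $\Delta^1$ by shifting one coefficient for each labeled $i\in\mathcal J$. The shift has absolute value
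$$
\frac{\tau\,2^{lq/2}}{c_1r_0^s}\le C\tau r_0^{-s}(r_0/t_i)^{q/2}.
$$

The square root of the coefficient density is absolutely continuous with a square-integrable derivative. A shift by $b$ thus has squared Hellinger distance at most $Cb^2$. Squared Hellinger distance is subadditive over independent coordinates and cannot increase under a mapping. Averaging over the labeled set and using (12), the squared Hellinger distance between the two laws of the labeled data is at most
$$
C\tau^2n\,r_0^{-2s}=C\tau^2n^{1+2a}.
$$
For $\tau\le c_2n^{-1/2-a}$ with $c_2$ small, their total variation distance is at most $1/4$.

**Step 4 (conclusion).** The gap $\Theta=\psi(\Delta^1)-\psi(\Delta^0)=\tau\sum_{i\in\mathcal J}|w_i|$ is at least $c\tau$.

For (a), take $\tau=c_2\min\{N^{-a},n^{-1/2-a}\}$. The units of $\mathcal J$ are isolated, so $\Delta^1\in\mathcal F$ when $c_2$ is small. By (11), $|\psi(\Delta^0)|\le\Theta/4$ with prior probability tending to one. Suppose that an estimator had root mean squared error at most $\Theta/20$ throughout $\mathcal F$. The test $\mathbf 1\{\hat\psi>\Theta/2\}$ would then have both error probabilities at most $1/25+o(1)$. This contradicts the total variation bound.

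For (b), take $\tau=c_2n^{-1/2-a}$. Now $\Delta^1$ need only lie in $[-1,1]^N$, which it does. Under the prior $\Delta^0$, a valid interval meets $(-\infty,\Theta/4]$ with probability at least $1-\alpha-o(1)$. By validity at $\Delta^1$ and the total variation bound, it meets $[3\Theta/4,\infty)$ with probability at least $3/4-\alpha-o(1)$. Its expected length under $\Delta^0\in\mathcal F$ is therefore at least $c\Theta$. □

### A.10 Proof of Corollary 1

All rates are powers of $n$, so constant factors in the budget are immaterial. Write $\beta=C_{TY}/C_{TT}$, where $C_{TY}=T^\top MY/N$ and $C_{TT}=T^\top MT/N$. On $\mathcal F$ we have $\eta^2\le C_{TT}\le4$.

**Numerator.** We have
$$
C_{TY}=\tilde T^\top MY/N+w^\top\Delta+u^\top\Delta,\qquad u=-Pe/N,\qquad \|u\|_1=O_p(N^{-1/2}).
$$
Independent labeling with probabilities $\min\{1,n|u_i|/\|u\|_1\}$ estimates $u^\top\Delta$ with error at most $\|u\|_1/\sqrt n$. This is negligible relative to every rate in the corollary. By (10),
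$$
\bar\beta:=\sup_{\mathcal F}|\beta|=O_p(|\tilde\beta|+\nu+N^{-a}).
$$

**Denominator.** Let $x_k$ be an orthogonal basis for the span of the controls, with $\|x_k\|^2=N$. Then
$$
C_{TT}=\frac{\tilde T^\top M\tilde T}N+\frac{2(M\tilde T)^\top\Delta}N+\frac1N\sum_i\Delta_i^2-\sum_k\Big(\frac{x_k^\top\Delta}N\Big)^2 .
$$
This involves finitely many linear functionals of $\Delta$ or of $(\Delta_i^2/2)_i$. Both vectors lie in $\mathcal F$, and the weights have $\ell_1$ norm at most two.

Matching every unit to a grid anchor shows that each functional has $K_m\le Cm^{-a}$. Truncate the estimates of $x_k^\top\Delta/N$ to $[-1,1]$, and truncate $\hat C_{TT}$ to $[\eta^2,4]$. Theorem 2 gives $\hat C_{TT}$ an error of $O(n^{-1/2-a})$. Independent labeling gives an error of $O(n^{-1/2})$.

**Conclusion.** For any estimators $\hat C_{TY}$ and $\hat\beta$,
$$
\Big|\frac{\hat C_{TY}}{\hat C_{TT}}-\beta\Big|\le\frac{|\hat C_{TY}-C_{TY}|+\bar\beta\,|\hat C_{TT}-C_{TT}|}{\eta^2},
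$$
$$
|\hat\beta\,\hat C_{TT}-C_{TY}|\le4|\hat\beta-\beta|+\bar\beta\,|\hat C_{TT}-C_{TT}| .
$$
The first inequality and Theorem 4 prove (a).

The second inequality converts any estimator of $\beta$ into an estimator of $w^\top\Delta$ with $O(n)$ labels. In the setting of (b), its last term has error $O_p(N^{-a}n^{-1/2-a})$. This is negligible relative to the lower bound in Theorem 4.

Under independent labeling, the last term has error $O_p(N^{-a}n^{-1/2})$. This is negligible relative to the bound in Theorem 5(a). A union of independently drawn independent samples is again an independent sample, so that theorem applies. This proves (b). □

### A.11 Proof of Proposition 3

A Taylor expansion gives $G(\tilde\theta)=J(\tilde\theta-\theta_N)+O_p(1/n)$. Therefore
$$
\hat\theta-\theta_N=(I-\hat J^{-1}J)(\tilde\theta-\theta_N)-\hat J^{-1}\big(\hat G-G(\tilde\theta)\big)+O_p(1/n).
$$
The first term is $O_p(1/n)$, which proves the expansion.

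Given the pilot, Theorem 2 bounds the error of each linear term in $\hat G$ by $3K_{n/4}(w^{jk}(\tilde\theta))/\sqrt n$. By Lemma 1 and $\mathcal F\subset[-1,1]^N$,
$$
K_{n/4}\big(w^{jk}(\tilde\theta)\big)\le K_{n/4}\big(w^{jk}(\theta_N)\big)+\|w^{jk}(\tilde\theta)-w^{jk}(\theta_N)\|_1 .
$$
The last term is $O_p(n^{-1/2})$, so it contributes $O_p(1/n)$ to the error. □
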